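# The Price of Asynchronous Voltage Control in Linearized Radial Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous voltage controller lets each bus change its injection on its own clock, and the feeder experiences every intermediate iterate. This paper studies the smallest accumulated squared voltage error that any such controller can achieve on a linearized, homogeneous radial feeder with independent Poisson clocks of unit rate. The lower bounds hold even if every bus knows the optimal dispatch. Without capacity limits, the optimum is found exactly for zero and infinite information delay, and within a factor of six for every other delay. Its worst-case ratio to the initial squared error is called the price of asynchrony. At zero delay, the price is of the order of the feeder depth on all feeders with bounded degree and comparable reactances. On a uniform line of $n$ buses with delay $\tau$, it is $\Theta(n+\sqrt{\min\{\tau,1\}}\,n^{3/2})$, and it is $\Theta(n^{3/2})$ under worst-case capacity limits. On the same line, with no cost, limits or delay, the asynchronous algorithm of Wang et al. (2019) has ratio $\Omega(n^3)$ for all step sizes allowed by its convergence theorem. Its synchronous version attains $O(1)$.

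## 1. Introduction

Distributed energy resources (DERs) can regulate the voltage of a feeder, but they rarely share a clock. Once a control algorithm runs online, each update is applied to the grid as soon as it is made. Two DERs whose actions should nearly cancel then act at different instants, and in between the whole feeder sees the uncancelled action. The size of this effect, and the extent to which better algorithms can remove it, are the subject of this paper.

Earlier results fall into three groups. The first proves convergence of asynchronous voltage controllers, either local (Zhu and Li, 2016; Liu et al., 2017) or distributed (Bolognani et al., 2015; Magnússon et al., 2020). Our starting point is the algorithm ASDVC of Wang et al. (2019), which controls active and reactive power under random activation and delays and is analyzed through ARock (Peng et al., 2016). On an 8-bus feeder, its iterates were observed to converge about as fast as those of its synchronous version, SDVC. The second group proves impossibility results for purely local controllers (Cavraro et al., 2016). These concern the steady state and disappear when communication is allowed. The third group gives lower bounds for randomized and asynchronous coordinate methods (Lan and Zhou, 2018; Hannah et al., 2018). These restrict the iterates to a span of observed gradients and use a specially built objective, so they do not constrain a controller that knows its feeder.

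This paper gives lower bounds that need no restriction on computation or on knowledge of the problem. They hold for every feeder and disturbance in the model, and they come with matching controllers. To our knowledge, they are the first algorithm-independent bounds on the transient of asynchronous voltage control. The table shows the worst-case ratio of accumulated to initial squared voltage error on a uniform line. Each bus updates once per unit time on average, and there are no capacity limits unless stated.

| Controller | Ratio |
|---|---|
| SDVC, zero cost, no delay, suitable fixed step sizes | $O(1)$ |
| Best asynchronous controller, no delay | between $n$ and $4n$ |
| Best asynchronous controller, delay $\tau$ | $\Theta(n+\sqrt{\min\{\tau,1\}}\,n^{3/2})$ |
| Best asynchronous controller, worst-case limits, any delay | $\Theta(n^{3/2})$ |
| ASDVC, zero cost, no delay, any admissible step sizes | at least $n^3/48$ |

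Thus the voltage transient of ASDVC can be improved by a polynomial factor, but no asynchronous design reaches the synchronous worst case. The matching controllers are given the optimal dispatch. They are benchmarks for moving to it, not algorithms for computing it.

Several tools are borrowed. Completion of squares is standard for jump linear systems (Costa et al., 2005), as is predictor feedback under delay and multiplicative noise (Zhang et al., 2015). An equation related to (4) below appears in differential privacy (Denisov et al., 2022). Lemma 6 is in the spirit of kinetic uncertainty relations (Di Terlizzi and Baiesi, 2019), and the observation that unsynchronized updates force small steps is familiar from traffic engineering (Hong et al., 2013). The main new steps are a depth inequality valid on every tree (Theorem 5), a delay bound for nonlinear controllers with memory (Theorem 7), and the step-size-independent bound for ASDVC (Theorem 11).

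Sections 2 and 3 set up the model and the problem. Section 4 solves the delay-free case. Section 5 treats depth, delay and update order. Section 6 considers capacity limits and ASDVC. Section 7 works out two families of feeders, and Section 8 concludes.

## 2. Preliminaries and System Modeling

### 2.1 Preliminaries

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_D^2=y^TDy$. The $j$th unit vector is $e_j$, and $\operatorname{dg}A$ is the diagonal part of $A$. The semidefinite order is written $\preceq$. The matrix square root preserves this order and inversion reverses it (Bhatia, 2007).

We use the compensation formula (Brémaud, 1981). If $N$ is a Poisson process of rate $\nu$ and $F$ is predictable and either nonnegative or integrable, then $\mathbb E\int F\,dN=\nu\,\mathbb E\int F\,dt$.

### 2.2 System Modeling

The feeder is a tree with substation $0$, other buses $\mathcal N=\{1,\dots,n\}$, and maximum degree $\Delta$. Bus $i$ is joined to its parent $i^-$ by a line of reactance $x_i>0$, and $\mathcal T_i$ is the subtree rooted at $i$. As in Wang et al. (2019), the network is homogeneous, meaning that all lines have the same resistance-to-reactance ratio $K$. The linearized power flow is
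$$V=X(Kp+q)+V^{\rm load}.$$
Here $p,q$ are the controllable injections, and $X_{jk}$ is the total reactance common to the paths from $0$ to $j$ and to $k$.

The matrix $B=X^{-1}\succ0$ is the Laplacian with weights $1/x_i$, with row and column $0$ deleted. Hence $B$ has nonpositive off-diagonal entries, $B\mathbf 1\ge0$, and $(B+E)^{-1}$ is entrywise nonnegative for every diagonal $E\succeq0$. Put
$$Q=X^2,\qquad h_j=X_{jj},\qquad \ell_j=\|Xe_j\|=\sqrt{Q_{jj}},\qquad \sigma_{\max}=\|B\|.$$
Let $h=\max_jh_j$, $\ell=\max_j\ell_j$ and $h_0=0$. The number $h_j$ is the electrical depth of bus $j$.

For diagonal $D\succ0$, define
$$H(D)=(BDB)^{1/2},\qquad G(D)=XH(D)X.$$
The matrix $G(D)$ is the geometric mean of $D$ and $Q$. We record the standard properties that we need.

**Lemma 1.** The following hold.

1. $G(D)$ is the only positive definite solution of $GD^{-1}G=Q$, and $G(D)=D^{1/2}(D^{-1/2}QD^{-1/2})^{1/2}D^{1/2}$.
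2. $D\preceq D'$ implies $G(D)\preceq G(D')$, and $G(cD)=\sqrt c\,G(D)$ for $c>0$.
3. $\displaystyle\max_{y\ne0}\frac{y^TG(D)y}{\|Xy\|^2}=\max_{y\ne0}\frac{\|y\|_D}{\|Xy\|}=\|D^{1/2}B\|\ge\max_j\sqrt{D_{jj}}\,B_{jj}$.

*Proof.* 1) Since $XD^{-1}X=H(D)^{-2}$, the matrix $G(D)$ is a solution. Any solution satisfies $(D^{-1/2}GD^{-1/2})^2=D^{-1/2}QD^{-1/2}$, which gives uniqueness and the formula.

2) Both properties hold for $H$.

3) Substitute $y=Bv$ and use $\|H(D)\|=\|D^{1/2}B\|$. ∎

## 3. Problem Formulation

Write $z_j=(p_j,q_j)$. The control target is a minimizer $z^*$ of
$$f=\tfrac12\|V-V^o\|^2+\sum_jg_j(z_j)\quad\text{subject to } z_j\in\Omega_j,$$
where $g_j$ is convex and differentiable and the capacity set $\Omega_j$ is closed and convex. "Without limits" means $\Omega_j=\mathbb R^2$. Let $V^*$ be the optimal voltage, and put
$$y=K(p-p^*)+q-q^*,\qquad v=V-V^*=Xy.$$
Loads are constant for $t\ge0$, and $y_0,v_0$ are the initial errors. Every $v_0$ can be produced by a load change at time zero.

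**Assumption 1.** Bus $j$ changes $z_j$ only at the ticks of a Poisson process $N_j$ of rate $\nu_j>0$. These processes are independent.

With equal rates, the merged clock activates independent, uniformly distributed buses. This is the activation model of Wang et al. (2019).

**Definition 1.** A *controller with delay* $\tau\in[0,\infty]$ is a rule that keeps $z_j\in\Omega_j$ and produces
$$dy_j(t)=\delta_j(t)\,dN_j(t).$$
The move $\delta_j(t)$ is any measurable function of $t$, of the path of $N_j$ on $[0,t)$, of the other clocks on $[0,t-\tau)$, and of a shared random seed independent of the clocks. The rule may depend on all problem data, including $z(0)$ and $z^*$.

Let $\mathcal F_t$ be generated by the seed and the clocks up to time $t$.

**Definition 2.** The *accumulated error* is
$$J=\mathbb E\int_0^\infty\|v(t)\|^2dt.$$
Its infimum over controllers with delay $\tau$, without limits, is $J^*_\tau(v_0)$. The *price of asynchrony* is $\Pi_\tau=\sup_{v_0\ne0}J_\tau^*(v_0)/\|v_0\|^2$.

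A synchronous controller that moves all buses to $z^*$ at time $1$ has $J=\|v_0\|^2$, so the reference price is $1$.

**Remark 1 (Scope of the lower bounds).** Limits only restrict the controller, so lower bounds on $J_\tau^*$ hold for all $g_j$ and $\Omega_j$. They also bound the accumulated objective gap, because first-order optimality and convexity give $f-f^*\ge\frac12\|v\|^2$. The class $\tau=0$ contains every causal controller, including those with instantaneous voltage measurements. For $\tau>0$, the delay applies to all information about other buses' actions, including that carried by measurements. If only $q$ is controlled, homogeneity is not needed.

**Lemma 2.** If $J<\infty$, then $\mathbb E\int_0^\infty\|\delta\|^2dt<\infty$, and every symmetric $P$ satisfies
$$y_0^TPy_0=-\mathbb E\int_0^\infty\sum_j\nu_j\big(2\delta_j(Py)_j+P_{jj}\delta_j^2\big)dt.\tag{1}$$

*Proof.* A value chosen at a tick of $N_j$ is held for an exponential time of mean $1/\nu_j$, independent of the past. Thus
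$$\mathbb E\int_0^\infty y_j^2\,dt\ge\frac1{\nu_j}\mathbb E\int_0^\infty(y_j(t-)+\delta_j)^2dN_j=\mathbb E\int_0^\infty(y_j+\delta_j)^2dt.$$
The left side is finite, so $\delta_j$ is square integrable. Summing the jumps of $y^TPy$ and compensating gives
$$\mathbb E\,y(t)^TPy(t)=y_0^TPy_0+\mathbb E\int_0^t\sum_j\nu_j\big(2\delta_j(Py)_j+P_{jj}\delta_j^2\big)ds.\tag{2}$$
The right side converges as $t\to\infty$. The left side is integrable in $t$, so the limit is zero. ∎

## 4. Optimal Asynchronous Voltage Control

For diagonal $D\succ0$, let
$$\Phi(D)=\operatorname{diag}\big(G(D)_{jj}/\nu_j\big).\tag{3}$$

**Lemma 3.** Let $\theta\ge0$.

1. There is a unique diagonal $D_\theta\succ0$ with
$$D_\theta=\Phi(D_\theta)+\theta\operatorname{dg}Q.\tag{4}$$
2. If $\Phi(D)\succeq cD$ for some $c>0$, then $D_0\succeq c^2D$.
3. With unit rates, $D_0+\theta\operatorname{dg}Q\preceq D_\theta\preceq(h+\sqrt\theta\,\ell)^2I$.

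*Proof.* 1) Let $\Phi_\theta=\Phi+\theta\operatorname{dg}Q$. By Lemma 1, $D\preceq cD'$ with $c\ge1$ implies $\Phi_\theta(D)\preceq\sqrt c\,\Phi_\theta(D')$. So $\Phi_\theta$ is monotone and contracts the complete metric $\max_j|\log(D_{jj}/D'_{jj})|$ by a factor $1/2$. Its iterates converge to a unique fixed point.

2) We have $\Phi(c^2D)=c\,\Phi(D)\succeq c^2D$. The iterates starting at $c^2D$ therefore increase to $D_0$.

3) The iterates of $\Phi_\theta$ starting at $D_0$ increase, and the first is $D_0+\theta\operatorname{dg}Q$. If $d$ is the largest entry of $D_\theta$, then $G(D_\theta)\preceq\sqrt d\,X$. Hence $d\le\sqrt d\,h+\theta\ell^2$, which implies $\sqrt d\le h+\sqrt\theta\,\ell$. ∎

The solution for $\theta=0$ determines the optimal controller.

**Theorem 4.** Suppose Assumption 1 holds with arbitrary rates, and let $P=G(D_0)$.

1. $J_0^*(v_0)=y_0^TPy_0=v_0^TH(D_0)v_0$. The value is attained by $\delta_j=-(Py)_j/P_{jj}$.
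2. The eigenvalues $t_1,\dots,t_n$ of $H(D_0)$ satisfy
$$\sum_k\frac1{t_k}=\sum_j\nu_j,\qquad \Pi_0=\max_kt_k\ge\frac{\sum_jh_jB_{jj}}{\sum_j\nu_j}.$$
3. Let $\bar h=\frac1n\sum_jh_j$ and $\nu_j=h_j/\bar h$. Then $J_0^*(v_0)=\bar h\,v_0^TBv_0$, attained by the local rule $\delta_j=-v_j/h_j$.

*Proof.* 1) From $Q=PD_0^{-1}P$ and (4), we get $\|v\|^2=\sum_j\nu_j(Py)_j^2/P_{jj}$. When $J<\infty$, combining this with (1) gives
$$J=y_0^TPy_0+\mathbb E\int_0^\infty\sum_j\nu_jP_{jj}\Big(\delta_j+\frac{(Py)_j}{P_{jj}}\Big)^2dt.$$
This proves the lower bound. Under the stated feedback, $y^TPy$ never increases, so $y$ and $\delta$ are bounded and (2) holds. It gives $\mathbb E\int_0^t\|v\|^2ds\le y_0^TPy_0$ for every $t$.

2) First,
$$\operatorname{tr}H(D_0)^{-1}=\operatorname{tr}(P^{-1}Q)=\operatorname{tr}(D_0^{-1}P)=\sum_j\nu_j.$$
Since $H(D_0)^{-1}=(XD_0^{-1}X)^{1/2}$, this trace is the sum of the singular values of $D_0^{-1/2}X$. It is therefore at least $\operatorname{tr}(D_0^{-1/2}X)=\sum_jh_j/\sqrt{(D_0)_{jj}}$. Finally, $\sqrt{(D_0)_{jj}}\le\Pi_0/B_{jj}$ by Lemma 1.

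3) Here $D_0=\bar h^2I$ solves (4), and $P=\bar hX$. ∎

**Remark 2 (Gauss–Seidel).** The rule in assertion 3) is randomized Gauss–Seidel with probabilities proportional to the diagonal. Its accumulated error follows from the one-step identity of Leventhal and Lewis (2010). Theorem 4 adds that, with these clocks, no causal rule does better, even one that knows the solution.

## 5. Dependence on Depth, Delay and Order

From now on, $\nu_j=1$ unless stated otherwise.

### 5.1 Feeder depth

Theorem 4 bounds the price by an average depth. A few deep buses might still be compensated by many shallow ones, which together act much more often. The next result excludes this on every tree.

**Theorem 5.** On every radial feeder with unit rates, $(D_0)_{mm}\ge h_m^2/\pi^2$ for all $m\in\mathcal N$. Consequently,
$$\frac1\pi\max_jh_jB_{jj}\le\Pi_0\le h\,\sigma_{\max}.$$

*Proof.* Take a vector $\omega$ with positive entries summing to one. Put $w=X\omega$, $w_0=0$ and $W=\operatorname{diag}(w)$. Along each line,
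$$0<w_i-w_{i^-}=x_i\sum_{k\in\mathcal T_i}\omega_k\le h_i-h_{i^-}.\tag{5}$$
We will show that
$$G(W^2)_{jj}\ge w_j^2/\pi\quad\text{for every }j.\tag{6}$$
Lemma 3 then gives $D_0\succeq W^2/\pi^2$, and letting $\omega\to e_m$ proves the first claim. The bounds on $\Pi_0$ follow from Lemmas 1 and 3.

*Step 1: a resolvent bound.* Let $L=WB$. The symmetric matrix $L+L^T$ has nonpositive off-diagonal entries and row sums $WB\mathbf 1+\omega\ge0$. It is therefore positive semidefinite, and
$$LL^T+s^2I\preceq(L+sI)(L+sI)^T\quad(s\ge0).$$
By Lemma 1,
$$G(W^2)=W(LL^T)^{-1/2}W=\frac2\pi\int_0^\infty W(LL^T+s^2I)^{-1}W\,ds.$$
Fix $j$ and set $\phi(s)=(L+sI)^{-1}We_j=(B+sW^{-1})^{-1}e_j\ge0$. Inverting the inequality above yields
$$G(W^2)_{jj}\ge\frac2\pi\int_0^\infty\|\phi\|^2ds=\frac2\pi\sum_kw_k\mu_k,\qquad \mu_k:=\frac1{w_k}\int_0^\infty\phi_k^2\,ds.\tag{7}$$
Since $\phi_j'=-\phi^TW^{-1}\phi$, $\phi_j(0)=h_j$ and $\phi_j(\infty)=0$, we have
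$$\sum_k\mu_k=h_j.\tag{8}$$

*Step 2: the location of $\mu$.* Let $i\ne0$ lie on the path from $0$ to $j$, and let $O=\mathcal N\setminus\mathcal T_i$. We claim that
$$\sum_{k\in O}\mu_k\le h_{i^-}.\tag{9}$$
If $i^-=0$, then $\phi$ vanishes on $O$. Otherwise, put $F(s)=(\phi_i-\phi_{i^-})/x_i$. Summing the rows of $(B+sW^{-1})\phi=e_j$ over $\mathcal T_i$ gives
$$F=1-s\sum_{k\in\mathcal T_i}\phi_k/w_k\le1.$$
Let $B'$ and $W'$ be the matrices of the feeder with $\mathcal T_i$ removed, keeping the same weights $w_k$. The remaining rows say that $\phi_O=F\psi$, where $\psi=(B'+sW'^{-1})^{-1}e_{i^-}$. As $\phi_{i^-}\ge0$ and $\psi_{i^-}>0$, we also have $F\ge0$. Thus $\phi_k^2\le\psi_k^2$ on $O$. Applying identity (8) to $\psi$ on the smaller feeder proves (9).

*Step 3: summation along the path.* Let the path be $0=i_0,i_1,\dots,i_r=j$. By (8), (9) and (5),
$$\sum_{k\in\mathcal T_{i_l}}\mu_k\ge h_j-h_{i_{l-1}}\ge w_j-w_{i_{l-1}}.$$
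Because $w$ increases away from the root, $w_k\ge\sum_{l:\,k\in\mathcal T_{i_l}}(w_{i_l}-w_{i_{l-1}})$. Therefore
$$\sum_kw_k\mu_k\ge\sum_{l=1}^r(w_{i_l}-w_{i_{l-1}})(w_j-w_{i_{l-1}})\ge\int_0^{w_j}(w_j-u)\,du=\frac{w_j^2}2.$$
Together with (7), this proves (6). ∎

### 5.2 Information delay

During the delay, the other buses cannot compensate for the random timing of a move. We first quantify the resulting variance. Put
$$\theta=\min\{\tau,1\},\qquad \Sigma=\operatorname{dg}Q.$$

**Lemma 6.** The following hold.

1. A controller with delay $\tau$ and $J<\infty$ satisfies $\theta\,\mathbb E\int_0^\infty\|\delta\|_\Sigma^2dt\le5J$.
2. If $\tau=\infty$ and $J<\infty$, the mean path $r(t)=\mathbb Ey(t)$ satisfies
$$J\ge\int_0^\infty\big(\|Xr\|^2+\|\dot r\|_\Sigma^2\big)dt.\tag{10}$$
3. Let $r$ be a continuously differentiable path with $r(0)=y_0$. Suppose each bus sets $y_j=r_j(t)+\dot r_j(t)$ when it ticks at time $t$. This rule has infinite delay and satisfies (10) with equality.

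*Proof.* Fix $t$ and let $t_0=\max\{t-\tau,0\}$. For $s\in[t_0,t]$, define
$$m(s)=\mathbb E[y(s)\mid\mathcal F_{t_0}],\qquad \xi=y-m,\qquad \rho_j(s)=\mathbb E\,\xi_j(s)^2.$$
Given $\mathcal F_{t_0}$, the variable $y_j(t)$ depends only on the increments of $N_j$ after $t_0$. The components of $y(t)$ are thus conditionally independent, and
$$\mathbb E\|v(t)\|^2=\mathbb E\|Xm(t)\|^2+\sum_jQ_{jj}\rho_j(t).\tag{11}$$
We have $d\xi_j=\delta_j\,dN_j-\mathbb E[\delta_j\mid\mathcal F_{t_0}]\,ds$, and $\xi_j$ has conditional mean zero. Compensation gives $\rho_j(t_0)=0$ and, for almost every $s$,
$$\dot\rho_j=\mathbb E(2\xi_j\delta_j+\delta_j^2)=\mathbb E(\xi_j+\delta_j)^2-\rho_j.\tag{12}$$

1) Since $2\xi_j\delta_j\ge-2\xi_j^2-\frac12\delta_j^2$, equation (12) implies
$$\rho_j(t)\ge\frac12\int_{t_0}^te^{-2(t-s)}\,\mathbb E\delta_j(s)^2\,ds.$$
Insert this in (11) and integrate over $t$ to get
$$J\ge\frac{1-e^{-2\tau}}4\,\mathbb E\int_0^\infty\|\delta\|_\Sigma^2ds.$$
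The prefactor is increasing and concave, vanishes at $0$, and exceeds $1/5$ at $\tau=1$. It is therefore at least $\theta/5$.

2) Now $t_0=0$ and $\mathbb E(\xi_j+\delta_j)=\dot r_j$. Hence $\dot\rho_j\ge\dot r_j^2-\rho_j$, so $\int_0^\infty\rho_j\ge\int_0^\infty\dot r_j^2$. Apply (11) and Jensen's inequality.

3) The mean solves $\dot m=r+\dot r-m$, so $m=r$. Then $\xi_j+\delta_j=\dot r_j$ is deterministic, and every inequality in 2) is an equality. ∎

**Theorem 7.** With unit rates, for every feeder, every $v_0$ and every $\tau\in[0,\infty]$,
$$\tfrac16\,v_0^TH(D_\theta)v_0\le J_\tau^*(v_0)\le v_0^TH(D_\theta)v_0.$$
Moreover, $J_\infty^*(v_0)=v_0^TH(\Sigma)v_0$.

*Proof.* *Infinite delay.* Let $P=G(\Sigma)$, so that $\|\Sigma^{-1/2}Pr\|=\|Xr\|$. If $J<\infty$, the mean path and its derivative are square integrable, so $r(t)\to0$. By (10),
$$y_0^TPy_0=-2\int_0^\infty\dot r^TPr\,dt\le\int_0^\infty\big(\|Xr\|^2+\|\dot r\|_\Sigma^2\big)dt\le J.$$
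Equality holds for the rule in Lemma 6 with $r(t)=\exp(-t\Sigma^{-1}P)y_0$.

*Lower bound.* Now let $D=D_\theta$ and $P=G(D)$, so that $\operatorname{dg}P=D-\theta\Sigma$. When $J<\infty$, identity (1) and Lemma 6 give
$$J-y_0^TPy_0=\mathbb E\int_0^\infty\big(\|\delta+D^{-1}Py\|_D^2-\theta\|\delta\|_\Sigma^2\big)dt\ge-5J.$$

*Upper bound.* If $\tau\ge1$, then $D\succeq\Sigma$ and the infinite-delay rule suffices. The case $\tau=0$ is Theorem 4. For $0<\tau<1$, set $y=y_0$ and $\delta=0$ at negative times, and use
$$\hat y(t)=y(t-\tau)+\int_{t-\tau}^t\delta\,ds,\qquad \delta(t)=-D^{-1}P\hat y(t-).$$
These linear equations are solved successively on intervals of length $\tau$. They define a controller with delay $\tau$ and locally bounded second moments.

Let $Z_j(t)=\int_0^t\delta_j\,(dN_j-ds)$, with $Z=0$ at negative times. Then
$$\hat y(t)=y_0+\int_0^t\delta\,ds+Z(t-\tau),\qquad y(t)-\hat y(t)=Z(t)-Z(t-\tau).$$
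The $Z_j$ are orthogonal martingales, and $\hat y(t)$ is determined by the clocks up to $t-\tau$. Also, $\hat y^TQ\hat y=\|\delta\|_D^2=-\hat y^TP\delta$ for almost every time. Consequently,
$$\mathbb E\int_0^t\|v\|^2ds\le\mathbb E\int_0^t\big(\|\delta\|_D^2+\tau\|\delta\|_\Sigma^2\big)ds=\mathbb E\int_0^t\big(2\|\delta\|_D^2-\|\delta\|^2_{\operatorname{dg}P}\big)ds.$$
Itô's formula in the filtration delayed by $\tau$ gives
$$0\le\mathbb E\,\hat y(t)^TP\hat y(t)\le y_0^TPy_0-\mathbb E\int_0^t\big(2\|\delta\|_D^2-\|\delta\|^2_{\operatorname{dg}P}\big)ds.$$
The last two displays imply $J\le y_0^TPy_0$. ∎

Call a family of feeders *regular* if its degrees are bounded and its reactances lie in a fixed interval $[x_{\min},x_{\max}]$ with $x_{\min}>0$.

**Corollary 8.** With unit rates,
$$\frac16\max_jB_{jj}\sqrt{h_j^2/\pi^2+\theta\ell_j^2}\le\Pi_\tau\le\sigma_{\max}\big(h+\sqrt\theta\,\ell\big).$$
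On a regular family, $\Pi_\tau=\Theta\big(h+\sqrt{\min\{\tau,1\}}\,\ell\big)$ uniformly in $\tau$.

*Proof.* Combine Theorems 5 and 7 with assertion 3) of Lemmas 1 and 3. On a regular family, $1/x_{\max}\le B_{jj}\le\sigma_{\max}\le2\Delta/x_{\min}$. ∎

### 5.3 Arbitrary update order

A loss remains if Assumption 1 is dropped and the controller chooses the order of the updates, provided that they occur one at a time.

**Theorem 9.** Every feeder has a unit vector $v^0$ with the following property. If $y^0=Bv^0$ and consecutive terms of $y^0,y^1,\dots$ differ in at most one coordinate, then $v^t=Xy^t$ satisfies
$$\sum_{t\ge0}\|v^t\|^2\ge\frac12\Big(\sum_jB_{jj}^2\ell_j^2\Big)^{1/2}.$$

*Proof.* Averaging over signs shows that some vector $u$ with $u_j=\pm\ell_j$ has $\|Bu\|^2\ge\sum_jB_{jj}^2\ell_j^2$. Take $v^0=Bu/\|Bu\|$ and $c_t=\langle v^0,v^t\rangle$. A change in one coordinate gives $|c_{t+1}-c_t|=\|v^{t+1}-v^t\|/\|Bu\|$. Hence
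$$c_t^2-c_{t+1}^2\le\frac{\|v^{t+1}-v^t\|\,\|v^{t+1}+v^t\|}{\|Bu\|}\le\frac{\|v^t\|^2+\|v^{t+1}\|^2}{\|Bu\|}.$$
If $\sum_t\|v^t\|^2$ is finite, then $c_t\to0$. Sum over $t$ and use $c_0=1$. ∎

## 6. Implementation

### 6.1 Capacity limits

The optimal rules above may leave the sets $\Omega_j$. On feeders of bounded degree, the worst case over all limits is of the order of
$$\Lambda:=\Pi_\infty=\|\Sigma^{1/2}B\|,$$
whatever the delay.

**Theorem 10.** With unit rates, the following hold.

1. For all convex limits and every feasible $z(0)$, some controller with infinite delay has $J\le\Lambda\|v_0\|^2$.
2. Every feeder admits limits and a feasible initial state with $v_0\ne0$ for which every controller, even without delay, has
$$J\ge\frac{\Lambda}{\sqrt2\,(\Delta+1)}\|v_0\|^2.$$

*Proof.* 1) Note that $\Lambda\ge\ell_jB_{jj}\ge X_{jj}B_{jj}\ge1$. At a tick at time $t$, let bus $j$ choose
$$z_j=z_j^*+(1-\Lambda^{-1})e^{-t/\Lambda}\big(z_j(0)-z_j^*\big).\tag{13}$$
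This point lies in $\Omega_j$ by convexity. The rule is that of Lemma 6 with $r(t)=e^{-t/\Lambda}y_0$, so
$$J=\frac\Lambda2\|v_0\|^2+\frac1{2\Lambda}\|y_0\|_\Sigma^2\le\Lambda\|v_0\|^2.$$

2) Let $j$ maximize $\ell_jB_{jj}$. The absolute row sums of $\Sigma^{1/2}B$ are at most $2\ell_jB_{jj}$, and its absolute column sums are at most $(\Delta+1)\ell_jB_{jj}$. Thus
$$\Lambda^2\le2(\Delta+1)\ell_j^2B_{jj}^2.\tag{14}$$
Let $S$ consist of $j$ and its neighbors in $\mathcal N$. Take $\Omega_k$ to be the unit disc for $k\in S$ and $\{0\}$ otherwise. Take $g=0$ and loads for which $z^*=0$ gives $V=V^o$.

Lemmas 1 and 2, and assertion 1) of Lemma 3 and of Theorem 4, use only positive definiteness. They therefore apply on $\mathbb R^S$ with $Q_{SS}$ in place of $Q$. The resulting matrices satisfy $Q_{SS}=PD^{-1}P$ and $D=\operatorname{dg}P$. In particular,
$$\ell_j^2=\sum_{k\in S}P_{jk}^2/P_{kk}\le(\Delta+1)D_{jj}.$$
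By Lemma 1, some $y_0$ supported on $S$ forces $J/\|v_0\|^2\ge\max_y\|y\|_D/\|Xy\|$, where $y$ ranges over nonzero vectors supported on $S$. Scale $y_0$ to be feasible. The test vector $y=Be_j$ shows that the maximum is at least $\ell_jB_{jj}/\sqrt{\Delta+1}$. Now apply (14). ∎

### 6.2 Online use of ASDVC

Consider the algorithm of Wang et al. (2019) with $g=0$, no limits, no delay and exact load information. Its iterates are applied to the feeder as they are computed. The optimal multiplier is zero for every load, so we start from $\lambda(0)=0$.

In terms of its step sizes $\alpha_{pq},\alpha_\lambda,\eta$, put $a=(1+K^2)\alpha_{pq}$ and $b=\alpha_\lambda$. An activation of bus $j$ then performs
$$y_j^+=y_j+\eta a\lambda_j,\qquad \lambda_j^+=\lambda_j-\eta b\big((B^2+2aI)\lambda+y\big)_j.\tag{15}$$
SDVC performs (15) at all buses simultaneously, once per unit time.

The hypotheses of their convergence theorem imply $0<\eta<2$ and, for some $\kappa>\sigma_{\max}^2/2$,
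$$\begin{bmatrix}\alpha_{pq}^{-1}I&(KI,\ I)^T\\(KI,\ I)&\alpha_\lambda^{-1}I\end{bmatrix}\succeq\kappa I.$$
A Schur complement gives $b^{-1}-\kappa\ge a$. All admissible step sizes therefore satisfy
$$0<\eta<2,\qquad b(\sigma_{\max}^2+2a)\le2.\tag{16}$$

**Theorem 11.** In this setting, the following hold.

1. For every feeder, every bus $j$ and all step sizes satisfying (16), ASDVC with unit rates and $v_0=e_j$ has $J\ge\ell_j^2B_{jj}^2/16$. Its worst-case ratio is thus at least $\Lambda^2/(32(\Delta+1))$.
2. Fix $a,b,\bar\sigma>0$ and $0<\eta\le1$ with $b(\bar\sigma^2+2a)\le2$. On all feeders with $\sigma_{\max}\le\bar\sigma$, SDVC has $J\le c\|v_0\|^2$, where $c$ depends only on $a,b,\eta,\bar\sigma$.

*Proof.* 1) Assume $J<\infty$. Put $\zeta=\eta a\lambda$, $\gamma=\eta^2ab$ and $C=\eta b(B^2+2aI)$. A tick at bus $k$ adds $\zeta_k$ to $y_k$ and $-(C\zeta+\gamma y)_k$ to $\zeta_k$. Since $\delta(t)=\zeta(t-)$, Lemma 2 shows that $\zeta$ is square integrable. The means solve
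$$\dot y=\zeta,\qquad\dot\zeta=-C\zeta-\gamma y.\tag{17}$$

The matrices $Q$ and $C$ commute, so $A=QC^{-1}\succ0$. Define
$$U(y,\zeta)=\tfrac12\|y\|_A^2+\tfrac1{2\gamma}\|Cy+\zeta\|_A^2.$$
Along (17), $\dot U=-y^TQy$. In the jump process, a tick at $k$ also contributes the second-order term $U(\text{jump})\ge\frac12A_{kk}\zeta_k^2$. Apply the argument of Lemma 2 to $U$, keep only $k=j$, and use Jensen's inequality:
$$J\ge U(y_0,0)+\tfrac12A_{jj}\int_0^\infty(\mathbb E\zeta_j)^2dt.\tag{18}$$
For the first term,
$$U(y_0,0)\ge\frac{v_0^TCv_0}{2\gamma}\ge\frac{B_{jj}^2}{2\eta a}\ge\frac{B_{jj}^2}{4a}.$$

For the second, let $u_k$ be orthonormal eigenvectors of $B$ with eigenvalues $\sigma_k$, and let $c_k$ be the corresponding eigenvalues of $C$. By (16), $0<c_k\le2\eta$. Since $y_0=Be_j$,
$$\mathbb E\zeta_j=\sum_k\sigma_k(u_k)_j^2\,\dot\psi_k,$$
where $\ddot\psi_k+c_k\dot\psi_k+\gamma\psi_k=0$, $\psi_k(0)=1$ and $\dot\psi_k(0)=0$. The derivative of $\dot\psi_k\dot\psi_l+\gamma\psi_k\psi_l$ is $-(c_k+c_l)\dot\psi_k\dot\psi_l$. Therefore
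$$\int_0^\infty\dot\psi_k\dot\psi_l\,dt=\frac\gamma{c_k+c_l}\ge\frac{\eta ab}4.$$
The weights $\sigma_k(u_k)_j^2$ are nonnegative and sum to $B_{jj}$, so the integral in (18) is at least $\eta abB_{jj}^2/4$. Furthermore,
$$2\eta ab\,A=Q-(B^2+2aI)^{-1}\succeq Q-\frac1{2a}I.$$
Substitution in (18) gives
$$J\ge B_{jj}^2\Big(\frac1{4a}+\frac{\ell_j^2}{16}-\frac1{32a}\Big)\ge\frac{\ell_j^2B_{jj}^2}{16}.$$
The bound in terms of $\Lambda$ follows from (14).

2) SDVC decouples in the eigenbasis of $B$. For $\eta=1$ and eigenvalue $\sigma$, its $2\times2$ iteration matrix has characteristic polynomial
$$\varphi(\mu)=\mu^2-(2-d)\mu+1-d+ab,\qquad d=b(\sigma^2+2a).$$
For every $\sigma\in[0,\bar\sigma]$, we have $\varphi(1)>0$, $\varphi(-1)>0$ and $|\varphi(0)|<1$. Both roots thus lie in the open unit disc, and this persists under relaxation with $\eta\le1$. The solution of the discrete Lyapunov equation is continuous in $\sigma$, hence bounded on $[0,\bar\sigma]$. Each mode of $v$ is a fixed multiple of the same mode of $y$, so summing over modes proves the claim. ∎

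**Remark 3 (Interpretation).** Theorem 11 concerns the physical voltage and does not contradict the convergence of the iterates. Reducing $\eta$ cannot remove the loss, because smaller fluctuations then last longer. In this instance each bus knows its own optimal value of $Kp_j+q_j$ from the load term that ASDVC uses. Rule (13) additionally needs only $\Lambda$ and the time elapsed since the disturbance, and it has ratio at most $\Lambda$.

## 7. Case Studies

Both examples are analytical and have unit reactances.

### 7.1 Line feeder

Here $X_{jk}=\min\{j,k\}$, so $h=n$, $\sigma_{\max}\le4$ and $j^3/3\le\ell_j^2\le n^3$. Also $\sum_jh_jB_{jj}=n^2$. Theorems 4 and 5 give
$$n\le\Pi_0\le4n,$$
and the lower bound holds for every allocation of rates with total $n$. If single-bus updates in any order are spaced $1/n$ apart, Theorem 9 still gives a ratio of at least $n/7$. The other entries of the table in Section 1 follow from Corollary 8 and Theorems 10 and 11.

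On average, $\chi=n\tau$ updates occur during one delay. In these terms,
$$\Pi_\tau=\Theta\big(n\sqrt{1+\min\{\chi,n\}}\big).$$

A simple disturbance attains this order: move a unit of load from the last bus to its neighbor. Then $y_0=e_n-e_{n-1}$ and $v_0=e_n$. With $H=H(D_\theta)$,
$$H_{nn}\ge\frac{(H^2)_{nn}}{\|H\|}\ge\frac{n^2/\pi^2+\theta n^3/3}{4\,(n+\sqrt\theta\,n^{3/2})},$$
so Theorem 7 applies. For the same disturbance, ASDVC has $J\ge n^3/48$.

Asynchrony is not harmful for every disturbance. For a single load step $y_0=e_n$, we have $J_0^*=(D_0)_{nn}\le n^2$ and $\|v_0\|^2\ge n^3/3$, so the ratio is at most $3/n$. The identity $\sum_k1/t_k=n$ of Theorem 4 describes the trade-off. Smooth voltage errors can be removed quickly by whichever bus ticks first, whereas localized errors deep in the feeder must be removed slowly.

### 7.2 Binary feeder

Let a single line join the substation to a complete binary tree on $n$ buses. Then $h=\log_2(n+1)$. For fixed $j$, every bus $k$ has $X_{jk}\ge1$, and at most $(n+1)2^{1-r}$ buses have $X_{jk}\ge r$. Hence $n\le\ell_j^2\le6(n+1)$, and
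$$\Pi_\tau=\Theta\big(\log n+\sqrt{n\min\{\tau,1\}}\big).$$
The price is logarithmic with fresh information and of order $\sqrt n$ once the delay reaches one update interval. The ratio of ASDVC is $\Omega(n)$ even without delay.

## 8. Conclusion

For linearized homogeneous radial feeders with unit-rate Poisson clocks and no limits, we have determined the least accumulated voltage error exactly at zero and infinite delay, and within a factor of six in between. On regular families, the worst-case price has order $h+\sqrt{\min\{\tau,1\}}\,\ell$, and order $\ell$ under worst-case limits. In the zero-cost case without limits or delay, ASDVC pays at least order $\ell^2$ while SDVC pays a constant. The analysis does not cover the AC power flow. It also leaves open whether a neighbor-to-neighbor algorithm can attain these bounds while it is still computing the optimal dispatch for general costs.
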